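# The Curvature Threshold of Vector Fields Equals That of Paths in Space, but Not in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vector field assigns one heading to each position, so its integral curves cannot cross, whereas the paths returned by a planner can. We ask whether this restriction forces sharper turns. In every dimension $n\ge3$ it does not. Fix a bounded open free space, a goal pose, a curvature bound, a set of allowed headings and $\varepsilon>0$, and leave the initial heading free. We construct a single $C^\infty$ vector field that leads almost every position having a feasible path to the goal pose, without collision, and exceeds the constraints by at most $\varepsilon$. The field can also reproduce any measurable planner to within $\varepsilon$, outside a set of volume $\varepsilon$. Its singular points need not be isolated. In the plane the conclusion fails by an unbounded factor, even among small, well-separated circular obstacles. There are such environments, with radius $r$ and spacing $s$, in which paths need curvature only $O(r/s^2)$, while every almost global vector field needs at least $1/(600s)$.

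## I. Introduction

Feedback motion planning replaces a path from one start by a vector field on the whole free space. Navigation functions [1] obtain the field as a gradient. Other methods define it directly, on a cell decomposition [2] or by blending elementary flows. Panagou [3] blends a dipolar field with flows around circular obstacles, in order to bring a unicycle from almost every position to a goal with a prescribed heading. She points out that the resulting turns may be too sharp for cars and aircraft, and proposes to encode curvature bounds in the field.

In the obstacle-free plane, fields with a prescribed curvature bound are now available [4], [5]. Among obstacles, [6] reduces the bending of cell-based plans in two and three dimensions. A convergent, collision-free field with a prescribed bound is still listed as a missing ingredient in [7].

A basic question lies behind these designs. If bounded-curvature paths to the goal exist, must a vector field with the same bound exist? Path planning, in the tradition of Dubins [8], treats each start separately. A field has to serve all starts at once, with curves that never cross.

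Classical constructions turn open-loop trajectories into feedback by thickening them to tubes or funnels and ranking the tubes where they overlap [9], [10]. They do not answer this question. In position space they produce a corner whenever a trajectory enters a tube of higher rank. In pose space they produce a feedback that depends on the heading, which is not a vector field on the workspace.

### A. Overview

We show that the answer depends on the dimension. Let $\kappa_{\rm path}$ be the infimum of the curvature bounds under which almost every position has a path to the goal pose. Let $\kappa_{\rm field}$ be the corresponding infimum for almost global vector fields. For $n\ge3$ we prove that
$$\kappa_{\rm field}=\kappa_{\rm path}$$
in every bounded open free space.

We fill most of the free space with slender spindles. The flow in each spindle contracts into a very thin tube, which follows a planned path to the goal. Where a tube has to pass through a spindle, we delete a small fraction of the spindle's curves. The main difficulty is to avoid trapping the points left over. We show that almost all of them still have paths in the complement of the tubes and spindles, at an arbitrarily small cost in curvature. The construction can then be repeated until only a null set remains.

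For $n=2$ we show that each small circular obstacle forces a loop formed by integral curves, and that each such loop surrounds a disk comparable to the turning radius. An innermost loop then requires a clearing of that size.

### B. Contributions and Organization

Compared to [3]–[7], the paper establishes the following.

1. For $n\ge3$, the existence of a curvature-constrained feedback plan reduces to the existence of paths, up to an arbitrarily small relaxation of the constraints (Theorem 1). No shape, smoothness or clearance is assumed of the obstacles. Heading restrictions, such as a climb limit, are allowed.
2. The same field can follow any measurable planner in position, heading and length, to within $\varepsilon$ and outside a set of volume $\varepsilon$ (Theorem 1).
3. For $n=2$, the ratio $\kappa_{\rm field}/\kappa_{\rm path}$ is unbounded over environments with circular obstacles (Theorems 2 and 3).

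Several ideas are borrowed. Thickening open-loop trajectories is as in [9], [10]. Prescribing data off a small set by subdivision and exhaustion is in the spirit of Alberti's Lusin-type theorem [11]. The role of the third dimension resembles its role in Shnirelman's approximation of generalized fluid flows [12]. The argument with inscribed disks in Section V adapts the proof of the Pestov–Ionin theorem [13], [14].

Section II gives the definitions, and Section III three perturbation lemmas. Section IV constructs the plan for $n\ge3$. Section V treats the plane, and Section VI concludes.

## II. Paths and Feedback Motion Plans

The free space $\mathcal F\subset\mathbb R^n$ is bounded and open. A *pose* is a point together with a unit vector, its heading. The goal pose is $(g,e)$, with $g\in\mathcal F$. We fix a curvature bound $\kappa>0$ and a nonempty set $\mathcal V\subset S^{n-1}$ of allowed headings.

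A *curve* is a $C^1$ map of an interval with a nonvanishing Lipschitz derivative. Unless it is written as a perturbation of another curve, it is parametrized by arclength. It has curvature at most $\kappa$ if $|\gamma''|\le\kappa$ almost everywhere. In that case, for every point $c$,
$$\frac{d^2}{dt^2}\,\frac{|\gamma-c|^2}{2}\ \ge\ 1-\kappa|\gamma-c|. \tag{1}$$

**Definition 1.** The *excess* $\operatorname{exc}\gamma$ is the least $a\ge0$ such that $\gamma$ has curvature at most $\kappa+a$ and $\operatorname{dist}(\gamma',\mathcal V)\le a$ everywhere.

**Definition 2.** Let $W$ be open, with $g\notin W$. A *path in $W$* is a curve $\gamma:[0,L)\to W$, $L<\infty$, whose pose $(\gamma,\gamma')$ tends to $(g,e)$ as $t\to L$. A path is *feasible* if it lies in $\mathcal F\setminus\{g\}$ and has excess zero. The set $W$ is *$a$-navigable* if almost every point of $W$ starts a path in $W$ of excess at most $a$.

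The image of a path is closed in $W$. We extend the pose of a path by $(g,e)$ for $t\ge L$, and put
$$D(\gamma,\sigma)=|L_\gamma-L_\sigma|+\sup_{t\ge0}\big(|\gamma(t)-\sigma(t)|+|\gamma'(t)-\sigma'(t)|\big).$$
This is a separable metric on paths. A *planner* is a measurable map $x\mapsto\gamma_x$, defined on a measurable subset of $\mathcal F$, such that $\gamma_x$ is a feasible path from $x$.

**Definition 3.** An *almost global plan of curvature at most $\kappa$* is a locally Lipschitz vector field $F$ on $\mathcal F$ with two properties. Its nonconstant integral curves have curvature at most $\kappa$. For almost every start, the solution of $\dot x=F(x)$ remains in $\mathcal F$ and tends to $g$, with $F/|F|\to e$.

The thresholds $\kappa_{\rm path}$ and $\kappa_{\rm field}$ refer to Definitions 2 and 3 with $\mathcal V=S^{n-1}$ and $\inf\emptyset=\infty$. By (1), a curve of bounded curvature that tends to $g$ has finite length. Hence $\kappa_{\rm path}\le\kappa_{\rm field}$.

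**Small perturbations.** Write $\|p\|=\operatorname{ess\,sup}(|p|+|p'|+|p''|)$. There is a constant $C=C(\kappa)$ such that, if $\operatorname{exc}\gamma\le1$ and $\|p\|\le\frac12$, then
$$\operatorname{exc}(\gamma+p)\le\operatorname{exc}\gamma+C\|p\|. \tag{2}$$
Suppose in addition that $\gamma$ is a path, that $p,p'\to0$ at its end, and that $\gamma+p$ stays in $W$. Then $\gamma+p$ is a path in $W$, and
$$D(\gamma,\gamma+p)\le C(1+L_\gamma)\|p\|. \tag{3}$$
Both estimates follow by reparametrizing by arclength. Joining two curves at a common pose gives a curve whose excess is the larger of the two.

**Finely small functions.** Given a positive continuous function on $[0,L)$, a partition of unity gives a smooth positive function which, with its first two derivatives, is bounded in absolute value by the given one. We call such a choice *finely small*. It can also be made to vanish on a prescribed interval $[0,t_1]$ and be positive afterwards.

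## III. Perturbations of Paths

In this section $W$ is bounded and open, with $g\notin W$. The closed $d$-neighborhood of a set $K$ is written $K^d$.

### A. Joining a nearby path

**Lemma 1.** Let $K\subset W$ be compact and let $d,\varepsilon>0$. There is $\eta>0$ with the following property. Suppose that $\sigma$ is a path in $W$ with $\sigma(0)\in K$ and $\operatorname{exc}\sigma\le1$. Then every pose $(x,v)$ within $\eta$ of $(\sigma(0),\sigma'(0))$ starts a path $\sigma+p$ in $W$ which lies in $\sigma\cup K^d$ and satisfies
$$\|p\|\le\varepsilon,\qquad \operatorname{exc}(\sigma+p)\le\operatorname{exc}\sigma+\varepsilon .$$

*Proof.* Decrease $d$ so that $K^d\subset W$. Then $\sigma$ has length greater than $d$. Fix a smooth function $\chi$ equal to $1$ near $0$ and to $0$ on $[d/2,\infty)$, and put
$$p(t)=\chi(t)\big(x-\sigma(0)+t(v-\sigma'(0))\big).$$
We have $\|p\|=O(\eta)$, uniformly in $\sigma$. The claim follows from (2) for small $\eta$. ∎

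### B. Avoiding a set of curves

The next lemma provides one neighborhood that every curve can be made to avoid.

**Lemma 2.** Let $n\ge3$ and $\varepsilon>0$. Let $V$ be bounded and open, and let $H\subset V$ be a countable union of compact curves. There is an open set $N$, with $H\subset N\subset V$, such that every curve $\gamma$ of excess at most $1$ has a perturbation $\tilde\gamma=\gamma+p$ with these properties:

1. $\tilde\gamma$ misses $N$, $\|p\|\le\varepsilon$, and $\operatorname{exc}\tilde\gamma\le\operatorname{exc}\gamma+\varepsilon$.
2. If $\gamma(t)\in V$, then $\tilde\gamma(t)\in V$. If $\gamma(t)\notin V$, then $p(t)=p'(t)=0$.
3. If $\gamma$ tends to a point outside $V$ at an end of its interval, then $p,p'\to0$ at that end.

*Proof.* By (2), after decreasing $\varepsilon$, it suffices to obtain $\|p\|\le\varepsilon\le\frac12$ and disregard the excess. Write $H=\bigcup_jH_j$ with each $H_j$ a compact curve. Enumerate by $m=1,2,\dots$ all pairs consisting of an index $j$ and a parity.

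For the $m$-th pair, choose a smooth function $\chi_m:\mathbb R^n\to[0,1]$, compactly supported in $V$ and equal to $1$ near $H_j$. Fix a smooth function $\beta:\mathbb R\to[0,1]$, equal to $1$ on $[0,1]$ and supported in $(-\frac12,\frac32)$. Starting with $\gamma_0=\gamma$, define
$$\gamma_m=\gamma_{m-1}+p_m,\qquad p_m(t)=\chi_m(\gamma_{m-1}(t))\sum_k\beta(t-k)\,z_{m,k}.$$
Here $k$ runs over the integers of the given parity, and the vectors $z_{m,k}$ satisfy $|z_{m,k}|\le\delta_m$. The summands have disjoint supports.

We choose positive numbers $\delta_1,\eta_1,\delta_2,\eta_2,\dots$ in this order, independently of $\gamma$. Take $\delta_m$ so small that:

- $\|p_m\|\le2^{-m}\varepsilon$, which is possible since $|\gamma_{m-1}'|\le2$ and $|\gamma_{m-1}''|\le\kappa+2$;
- $\chi_m=1$ within distance $2\delta_m$ of $H_j$;
- $\delta_m<2^{-m}\operatorname{dist}(\operatorname{supp}\chi_i,\mathbb R^n\setminus V)$ for $i\le m$, and $\delta_m\le2^{-m}\eta_i$ for $i<m$.

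For each $k$, consider the set of differences
$$\{h-\gamma_{m-1}(t):h\in H_j,\ t\in[k,k+1]\}.$$
It is covered by $O(\eta^{-2})$ balls of radius $\eta$, with a constant independent of $\gamma$ and $k$. Its $2\eta$-neighborhood therefore has volume $O(\eta^{n-2})$. Since $n\ge3$, we can fix $\eta=\eta_m\le\delta_m/2$ so that this is less than the volume of a ball of radius $\delta_m$. Choose $z_{m,k}$ outside the neighborhood.

On $[k,k+1]$ we now have $\operatorname{dist}(\gamma_m,H_j)\ge2\eta_m$. Where $\chi_m(\gamma_{m-1})=1$, this follows from the choice of $z_{m,k}$. Elsewhere, $\gamma_{m-1}$ is at distance at least $2\delta_m$ from $H_j$ and moves by at most $\delta_m$.

All later steps together move a point by at most $\eta_m$. Put $p=\sum p_m$. Then $\gamma+p$ misses the open neighborhood of $H_j$ whose radius is the smaller of the two numbers $\eta_m$ attached to $j$. Let $N$ be the union of these neighborhoods, intersected with $V$. This proves 1.

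If $\gamma(t)\notin V$, each $p_m$ vanishes near $t$. A point first moved at step $m$ lies in $\operatorname{supp}\chi_m$, and its total displacement is too small to take it out of $V$. This proves 2. In the situation of 3, each $p_m$ vanishes near that end, by induction on $m$. The series converges uniformly together with its derivative, so 3 follows. ∎

In particular, if $V\subset W$, a path in $W$ that starts outside $V$ becomes a path in $W$ with the same initial pose.

### C. Separating finitely many paths

**Lemma 3.** Let $n\ge3$ and $\varepsilon>0$. Consider finitely many paths in $W$ of excess at most $a<1$. Suppose that they begin with pairwise disjoint closed segments and remain straight slightly beyond them. Then there are $C^\infty$, injective, pairwise disjoint paths in $W$ that begin with the same segments, have excess at most $a+\varepsilon$, and are within $\varepsilon$ of the given paths in the metric $D$.

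*Proof.* Extend each path $\gamma$ backwards along its first segment. Replace it by $\sum_k\phi_k\,(\gamma*\zeta_k)$, where $\{\phi_k\}$ is a locally finite, compactly supported smooth partition of unity on $[0,L)$ and the $\zeta_k$ are even mollifiers. If their radii are small enough, the initial segment is unchanged, and the changes in $\gamma$ and $\gamma'$ are below any prescribed positive continuous function. The second derivative is $\sum_k\phi_k\,(\gamma''*\zeta_k)$, of norm at most $\kappa+a$, plus an equally small error.

Together the smoothed paths form a proper immersion of a one-dimensional manifold into $W$, which is an embedding near the initial segments. Since $n\ge3$, Whitney's general position theorem [15] makes it injective. The change can be taken arbitrarily small in the strong $C^2$ topology, and zero on those segments. Now apply (2) and (3). ∎

## IV. Almost Global Feedback Motion Plans

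### A. Filling most of the free space without blocking the rest

**Lemma 4.** Let $n\ge3$. Let $W$ be bounded, open and $a$-navigable, with $g\notin W$, and let $0<\varepsilon\le1-a$. Let $Q\subset W$ be measurable. For each $x\in Q$, let $\gamma_x$ be any path from $x$ in $W$ of excess at most $a$.

There are a set $Y$ closed in $W$, an open set $U\subset Y$ with $Y\setminus U$ null, and a smooth unit vector field $T$ on $U$, such that:

1. Every forward integral curve of $T$ is a path in $U$ of excess at most $a+\varepsilon$.
2. There is an open set $U'\subset U$ with $\operatorname{vol}(Q\setminus U')\le\varepsilon$. The integral curve from each $x\in U'$ is within $\varepsilon$, in the metric $D$, of $\gamma_{x_0}$ for some $x_0\in Q$ with $|x-x_0|\le\varepsilon$.
3. The open set $W\setminus Y$ is $(a+\varepsilon)$-navigable.

*Proof.* Put $\varepsilon'=\varepsilon/4$, and fix $\delta\in(0,1)$ with $3\delta\operatorname{vol}W\le\varepsilon/2$. The order of the choices below matters. In particular, the thickness of the tubes is chosen last.

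**Step 1: cylinders and spines.** Choose numbers $0<\tau_1<\dots<\tau_6<1$ and $0<q_1<q_2<q_3<1$, and smooth functions $b$ and $c$, such that:

- $0\le b\le q_1$, $b$ is positive exactly on $(\tau_1,\tau_2)$, and $\int b^{n-1}>1-\delta$;
- $0\le c\le q_3$, $c=q_3$ on $(-\infty,\tau_3]$, and $c=0$ on $[\tau_4,\infty)$.

For $x_0\in Q$, put $v=\gamma_{x_0}'(0)$. By Lemma 1 and (3), every sufficiently small closed ball about $x_0$ lies in $W$ and has the following property. Each segment in the ball with direction $v$ continues to a path in $W$ of excess at most $a+\varepsilon'$. Started from any point of the segment, this path is within $\varepsilon'$ of $\gamma_{x_0}$.

By Vitali's covering theorem, finitely many disjoint balls of this kind, with radii at most $\varepsilon$, cover $Q$ up to volume $\varepsilon/2$. Let $\Lambda$ exceed by $1$ the lengths of the paths $\gamma_{x_0}$ at their centers. Fix $\mu\in(0,\frac12]$ with $C(1+\Lambda)\mu\le\varepsilon'$.

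Fill a fraction at least $1-\delta$ of the interior of each ball with finitely many disjoint closed cylinders parallel to its vector $v$. In its own orthonormal coordinates, the $i$-th cylinder is
$$Z_i=\{(t,z):0\le t\le\ell_i,\ |z|\le w_i\},\qquad z\in\mathbb R^{n-1}.$$
Put
$$f_i(t)=w_i\,b(t/\ell_i),\qquad h_i(t)=w_i\,c(t/\ell_i).$$
We can arrange that $\|f_i\|+\|h_i\|\le\mu/2$. To do so, first nearly fill the ball with disjoint cubes aligned with $v$, and then nearly fill the base of each cube with sufficiently small disjoint disks. We write $t_k=\tau_k\ell_i$, leaving the index $i$ understood.

Continue the axis of each cylinder slightly, and then continue it to the goal. Lemma 3 gives smooth, injective, pairwise disjoint paths $\gamma_i:[0,L_i)\to W$, the *spines*, with $\gamma_i(t)=(t,0)$ for $t\le\ell_i$. They have excess at most $a+2\varepsilon'$. Started from any point of its axis, a spine is within $2\varepsilon'$ of the corresponding $\gamma_{x_0}$.

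Choose a smooth orthonormal normal frame $M_i(t)$ along $\gamma_i$, equal to the coordinate frame for $t\le\ell_i$. Put
$$P_i(t,z)=\gamma_i(t)+M_i(t)z.$$
Let $\mathbb B$ be the closed unit ball of $\mathbb R^{n-1}$. For $E\subset\mathbb B$, define
$$S_i(E)=\{P_i(t,f_i(t)y):t_1\le t\le t_2,\ y\in E\}.$$
We call $S_i(\mathbb B)$ a *spindle*. The following observation will be used twice.

> $(\ast)$ Let $X$ be a finite union of paths in $W$ that misses $\gamma_i([t_1,t_2])$. Then the set of $y\in\mathbb B$ for which $S_i(\{y\})$ meets $X$ is compact and null.

Indeed, $X\cap S_i(\mathbb B)$ is compact and has finite length, and $f_i>0$ on it. Its image under $(t,z)\mapsto z/f_i(t)$ is thus compact and of finite length. Such a set is null in $\mathbb R^{n-1}$, because $n-1\ge2$.

**Step 2: sleeves.** Apply $(\ast)$ to $X_0=\bigcup_j\gamma_j([t_4,L_j))$. We obtain open sets $E_i^0\subset\mathbb B$, of relative volume greater than $1-\delta$, such that $S_i(\overline{E_i^0})$ misses $X_0$.

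By the tubular neighborhood theorem, finely small positive functions $\lambda_i$ on $[0,L_i)$ have these properties:

- (S1) The maps $P_i$ embed the sets $\{0\le t<L_i,\ |z|\le\lambda_i(t)\}$ disjointly in $W$.
- (S2) The parts of these images with $t\ge t_4$ miss every $S_j(\overline{E_j^0})$.
- (S3) $\lambda_i<w_i\min(q_2-q_1,1-q_3)$ and $\|\lambda_iM_i\|\le\mu/4$. Also, $\lambda_iM_i$ and its derivative tend to $0$ at $L_i$.

Put $\rho_i=h_i+\lambda_i$. The $i$-th *sleeve* is the open set
$$O_i=\{P_i(t,z):0<t<L_i,\ |z|<\rho_i(t)\}.$$
Its *head* is the part with $t\le t_4$, and its *tail* is the part with $t>t_4$. Heads lie in their own cylinders and are pairwise disjoint. Tails are pairwise disjoint by (S1). A tail may pass through a head.

**Step 3: neighborhoods to be avoided.** Put
$$O=\bigcup_iO_i,\qquad H=\bigcup_i\gamma_i([t_1,L_i)).$$
Let $N_1$ be given by Lemma 2 for $H\subset O$, with tolerance $\varepsilon'$.

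Let $V_2$ be the union of the parts of the tails with $t>t_5$. Let $N_2$ be given by Lemma 2 for $\bigcup_i\gamma_i([t_6,L_i))\subset V_2$. Here we use a tolerance smaller than $\varepsilon'$ and smaller than the distance between the disjoint compact sets
$$\bigcup_i\{(t,z)\in Z_i:t\le t_4\}\quad\text{and}\quad\bigcup_i\{(t,z)\in Z_i:t_5\le t\le t_6\}. \tag{4}$$

**Step 4: a finite network for through traffic.** The cylinder
$$A_i=\{(t,z)\in Z_i:t_1/2\le t\le t_3,\ |z|\le q_2w_i\}$$
lies in $O_i$ and contains the $i$-th spindle in its interior. The compact set $K=\bigcup_i\partial A_i\setminus N_1$ therefore has positive distance from $H\cup\bigcup_iS_i(\mathbb B)$. Choose $d>0$ less than one third of this distance.

Let $\mathcal P$ be the set of poses with position in $K$ that start a path in $W$ of excess at most $a+\varepsilon'$. Take $\eta$ from Lemma 1 for $K,d,\varepsilon'$. Choose a finite $\eta$-net in $\mathcal P$, and one such path from each pose of the net. By Lemma 2 with $V=W\setminus K$, these paths can be made to miss $H$, with the same initial poses and excess at most $a+2\varepsilon'$. Let $X$ be their union. Lemma 1 gives:

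> $(\ast\ast)$ Every pose in $\mathcal P$ starts a path in $W$ that lies in $X\cup K^d$ and has excess at most $a+3\varepsilon'$.

By $(\ast)$, there is a finite union $E_i\subset E_i^0$ of disjoint closed balls, of relative volume greater than $1-\delta$ in $\mathbb B$, such that $S_i(E_i)$ misses $X$.

**Step 5: the tubes.** Let $\theta_i$ be finely small, zero on $[0,t_1]$ and positive afterwards. Put $u_i=f_i+\theta_i$ and
$$Y=\bigcup_i\{P_i(t,u_i(t)y):t_1\le t<L_i,\ y\in E_i\}.$$
Let $U$ be the part with $t>t_1$ and $y\in\operatorname{int}E_i$. Let $U'$ be the part of $U$ with $t<t_2$.

We require $\theta_i<\lambda_i$, and that $\theta_i$ satisfy (S3) in place of $\lambda_i$. Taking $\theta_i$ smaller if necessary, we also have:

- (Y1) $Y$ misses $X\cup K^d$.
- (Y2) The points of $Y$ with $t\le t_2$ lie in $\bigcup_i\operatorname{int}A_i$. Those with $t\ge t_2$ lie in $N_1$, and those with $t\ge t_6$ also lie in $N_2$.
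- (Y3) The points of $Y$ with $t\le t_4$ lie in no tail.

To justify these, note that the part of $Y$ with $t\le t_2$ is as close as we wish to the compact sets $S_i(E_i)$. These sets miss $X$, $K^d$ and the closures of the tails. The part with $t\ge t_2$ lies in any prescribed neighborhood of the corresponding parts of the spines. This gives (Y1), (Y2), and (Y3) for $t\le t_2$. For $t_2\le t\le t_4$, (Y3) follows from (S1).

We have $u_i<\rho_i$. The *leaves* of the $i$-th sleeve are the curves
$$t\mapsto P_i(t,u_i(t)y)\qquad(t>t_1,\ y\in\mathbb B),$$
$$t\mapsto P_i\big(t,[(1-\nu)u_i(t)+\nu\rho_i(t)]\,y\big)\qquad(t>0,\ |y|=1,\ 0<\nu<1).$$
In the coordinates $(t,z)$ they partition the sleeve, apart from the segment $z=0$, $t\le t_1$. Each leaf has the form $\gamma_i+p$, with $\|p\|\le\mu$ and $p,p'\to0$ at $L_i$. By (2), from any of its points a leaf is a path in $W$ of excess at most $a+3\varepsilon'$.

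By (Y3) and the disjointness of the heads and of the tails, the parametrization of $U$ by $(i,t,y)$ is injective. It is a local diffeomorphism, because $u_i>0$ for $t>t_1$. Thus $U$ is open, and the unit tangents of its leaves form a smooth field $T$. This proves 1. The set $Y\cup\{g\}$ is compact, and $Y\setminus U$ is null.

The set $U'$ fills a fraction at least $(1-\delta)^2$ of each cylinder. Hence
$$\operatorname{vol}(Q\setminus U')\le\varepsilon/2+3\delta\operatorname{vol}W\le\varepsilon.$$
By (3) and the choice of $\mu$, the leaf from a point of $U'$ is within $3\varepsilon'$ of $\gamma_{x_0}$, where $x_0$ is the center of its ball. This proves 2.

**Step 6: the remaining points.** Let $x\in W\setminus Y$. Discarding a null set, assume that $x$ lies on no spine and starts a path in $W$ of excess at most $a$. We find a path from $x$ in $W\setminus Y$.

*Case 1: $x$ lies in a tail.* Follow the leaf of that tail through $x$. It stays in the tail. By (S1) and (Y3), the part of $Y$ in this tail is a union of leaves of the same sleeve. The leaf through $x$ is not among them, so it misses $Y$.

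*Case 2: $x$ lies in a head and in no tail.* Let $\gamma$ be the leaf through $x$, followed up to $t=t_4$. Neither endpoint lies in $V_2$; for the final point this follows from (S1). Perturb $\gamma$ by Lemma 2 so that it misses $N_2$. Both end poses are preserved.

At a parameter where $\gamma\notin V_2$, the point is not moved. It is not a point of $Y$ with $t\le t_5$, since those lie in their own cylinders and our leaf is not a leaf of $Y$. The rest of $Y$ lies in $V_2$.

At a parameter where $\gamma\in V_2$, the new point also lies in $V_2$. By (S1) and (Y3), $Y\cap V_2$ consists of the points of $Y$ with $t>t_5$. Those with $t\le t_6$ are out of reach, by the choice of tolerance at (4). Those with $t\ge t_6$ lie in $N_2$.

The perturbed curve therefore misses $Y$. Continue along the original leaf through its tail, as in Case 1. The excess is at most $a+4\varepsilon'$.

*Case 3: $x\notin O$.* Take a path from $x$ of excess at most $a$, and perturb it by Lemma 2 so that it misses $N_1$. By (Y2), it avoids $Y$ as long as it avoids $\bigcup_iA_i$. If it never meets that set, we are done. Otherwise, its pose at the first meeting belongs to $\mathcal P$. From there, switch to the path given by $(\ast\ast)$, which misses $Y$ by (Y1).

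This proves 3 and completes the proof. ∎

### B. Motion plan in arbitrary environments

**Theorem 1.** Let $n\ge3$, let $\mathcal F\subset\mathbb R^n$ be bounded and open, and let $0<\varepsilon\le1$. Fix $(g,e)$, $\kappa$, $\mathcal V$ and a planner $x\mapsto\gamma_x$, whose domain $Q$ may be empty. There is a $C^\infty$ vector field $F$ on $\mathbb R^n$, nonzero exactly on an open set $U\subset\mathcal F$, such that:

1. Almost every point that has a feasible path belongs to $U$.
2. Every solution starting in $U$ stays in $U$ and tends to $g$, with heading tending to $e$. Its curvature is at most $\kappa+\varepsilon$, and its heading stays within $\varepsilon$ of $\mathcal V$.
3. For all $x\in Q$ outside a set of volume at most $\varepsilon$, the integral curve from $x$ is within $\varepsilon$ of $\gamma_x$ in the metric $D$.

*Proof.* Let $W_0$ be the set of points that start a path in $\mathcal F\setminus\{g\}$ of excess less than $\varepsilon/2$. It is open by Lemma 1. Every such path lies in $W_0$, since its final portions are paths of the same kind. Thus $W_0$ is $a_0$-navigable with $a_0=\varepsilon/2$, and it contains every feasible path.

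By Lusin's theorem, the planner is continuous on a compact set $Q_0\subset Q$ with $\operatorname{vol}(Q\setminus Q_0)\le\varepsilon/2$. Choose $0<\varepsilon_0\le\varepsilon/4$ such that $D(\gamma_x,\gamma_{x'})\le\varepsilon/2$ whenever $x,x'\in Q_0$ and $|x-x'|\le\varepsilon_0$. Put $\varepsilon_k=2^{-k}\varepsilon_0$ and $a_{k+1}=a_k+\varepsilon_k$. Then $a_k<\varepsilon$ for all $k$.

Apply Lemma 4 successively to $W_k$, with parameters $a_k$ and $\varepsilon_k$. For $k=0$, use $Q_0$ and the planner. For $k\ge1$, use the full-measure subset of $W_k$ on which paths of excess at most $a_k$ exist, with any choice of such paths. We obtain $Y_k$, $U_k$ and $T_k$, and put $W_{k+1}=W_k\setminus Y_k$. Part 3 of the lemma allows the induction to continue.

The open sets $U_k$ are pairwise disjoint. For $k\ge1$ we have $\operatorname{vol}W_{k+1}\le\varepsilon_k$, and each $Y_k\setminus U_k$ is null. Hence $U=\bigcup_kU_k$ has full measure in $W_0$, which proves 1. The fields $T_k$ define a smooth unit field $T$ on $U$.

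Take a locally finite smooth partition of unity $\{\phi_j\}$ on $U$, with compact supports. Put
$$F=\sum_jc_j\phi_jT,$$
where $c_j>0$ is so small that the $j$-th term has $C^j$ norm at most $2^{-j}$. Then $F$ is smooth and bounded on $\mathbb R^n$. It vanishes off $U$ and is a positive multiple of $T$ on $U$.

A solution starting in $U_k$ moves forward along a path of $T_k$. It cannot tend to a point of that path, because $F\ne0$ there. It therefore traverses the whole path, which proves 2. Part 2 of Lemma 4 for $k=0$, together with the choice of $Q_0$ and $\varepsilon_0$, proves 3. ∎

**Corollary 1.** For $n\ge3$, every bounded open free space and every goal pose satisfy $\kappa_{\rm field}=\kappa_{\rm path}$.

*Proof.* If almost every point has a path of curvature at most $\kappa$, Theorem 1 gives an almost global plan of curvature at most $\kappa+\varepsilon$, for every $\varepsilon>0$. The opposite inequality was noted in Section II. ∎

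**Remark 1.** Taking $n=3$ and $\mathcal V=\{v:|v_3|\le\sin\varphi\}$ models an aircraft with maximum climb angle $\varphi$. If the planner returns shortest feasible paths, part 3 shows that the integral curves are at most $\varepsilon$ longer, outside the exceptional set.

**Remark 2.** Theorem 1 concerns the existence of reference curves. Its tubes may be extremely thin, and the singular set of $F$ may be complicated. We claim no robustness to tracking errors and no bound on the cost of computing the field.

## V. Planar Environments with Circular Obstacles

A *sphere world* is an open ball $\mathcal D$ with finitely many disjoint closed balls removed from it. We denote their centers by $c_i$ and their radii by $r_i$. In this section all headings are allowed.

### A. A lower bound for vector fields

**Theorem 2.** Consider a planar sphere world with at least one obstacle, and let $s>0$. Suppose that $r_i\le s$ and $|g-c_i|\ge6r_i$ for every $i$. Suppose also that every open disk of radius $s$ in $\mathcal D$ contains an obstacle center. Then there is no almost global plan of curvature at most $1/(200s)$. This holds even if the arrival heading is left free.

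*Proof.* Suppose that such a plan exists. Rescale so that $s=1/200$ and the curvature is at most $1$. Call a point other than $g$ *good* if its solution stays in $\mathcal F$ and tends to $g$. Good points are dense. Their forward curves are injective, and if two of them meet, one is a final portion of the other.

**Step 1: a loop through each obstacle.** Surround the obstacles by disjoint thin collars in $\mathcal D$, the $i$-th lying within $2r_i$ of $c_i$. If the collars are thin enough, the heading $v$ at every good point $x$ of the $i$-th collar satisfies
$$v\cdot\frac{x-c_i}{|x-c_i|}\ge-\frac1{10}. \tag{5}$$
Otherwise the curvature bound would force the curve from $x$ into the obstacle.

In each collar choose finitely many good points whose directions from $c_i$ are $\frac1{10}$-dense in the unit circle. Let $G$ be the union of all their forward curves and $g$. It is a finite union of arcs that meet only at $g$, and so contains no cycle.

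From $c_i$, draw a segment toward each chosen point of its collar, stopping at the first point of $G$. Call these segments *spokes*. Their outer ends are good points of the collar.

Take one spoke, with end $x_1$ and heading $v_1$ there. Take a spoke whose direction is within $\frac1{10}$ of $-v_1$, with end $x_2$ and heading $v_2$. By (5), $v_1\cdot v_2\le\frac15$. Thus the angle between $v_1$ and $v_2$ exceeds $\pi/3$, and the two spokes are different.

Call their union the *link* of obstacle $i$. It has diameter at most $4s$. Together with the arc of $G$ from $x_1$ to $x_2$, it forms a Jordan curve $J_i$. Let $\Omega_i\subset\mathcal D$ be the interior of $J_i$.

After relabeling $x_1$ and $x_2$, the arc of $G$ has one of two forms:

- It consists of the forward curves $\alpha$ and $\beta$ from $x_1$ and $x_2$ to $g$, with $\alpha$ at least as long as $\beta$.
- It is a piece $\alpha$ of the forward curve from $x_1$, ending at $x_2$. In this case put $\beta=\{x_2\}$.

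We include the endpoints in $\alpha$ and $\beta$. In both cases $\alpha$ has length greater than $\frac1{10}$. In the second case this holds because its heading turns by more than $\pi/3$. In the first case, if both lengths were at most $\frac1{10}$, the angle $x_1gx_2$ would be at least $\pi/3-\frac15$. But this angle is at most $2\arcsin\frac13$, which is smaller.

**Step 2: each $\Omega_i$ contains an open disk of radius $s$.** Suppose not, and drop the index $i$. For an interior point $p$ of $\alpha$ or $\beta$, let $\Delta_p$ be the largest open disk in $\Omega$ tangent to $J$ at $p$. Its radius is positive and less than $s$. Since the curvature near $p$ is at most $1<1/s$, maximality forces $\Delta_p$ to touch $J$ at another point $p^*$.

We use the following fact.

> If $q$ is an interior point of $\alpha$ or $\beta$ on one of the open arcs of $J$ between $p$ and $p^*$, then $\Delta_q$ touches the closure of that arc at a point other than $q$.

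Indeed, suppose that $\Delta_q$ touches the other open arc at $q^*$. Then the chords $pp^*$ and $qq^*$ cross. The difference of the powers of a point with respect to $\partial\Delta_p$ and $\partial\Delta_q$ is an affine function. It is nonpositive at $p,p^*$ and nonnegative at $q,q^*$, so it vanishes identically. Hence $\Delta_q=\Delta_p$, and this disk touches $p$.

It follows that for $p\in\alpha$ the disk $\Delta_p$ cannot touch $\alpha$ again. By (1), applied at the center of the disk, a subarc of $\alpha$ from $p$ to another contact point has length greater than $\frac12$. Applying the fact at its midpoint gives another such subarc of at most half the length. Repeating this gives a contradiction. The same holds for $\beta$.

Now take $p=\alpha(0.1)$. We use the estimates
$$|\alpha(t)-x_1-tv_1|\le t^2/2,\qquad|\beta(t)-x_2-tv_2|\le t^2/2.$$
The distance from $p^*$ to the link is at least $0.1-0.005-4s-2s=0.065$. Since $p^*\notin\alpha$, we must have $p^*=\beta(t^*)$ with $t^*\ge0.065$. This is already a contradiction if $\beta$ is a single point.

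Otherwise take $q=\beta(0.05)$. It lies on the arc from $p$ to $p^*$ that contains the link. By the fact, and since $\Delta_q$ cannot touch $\beta$ again, $q$ is within $2s=0.01$ of the link or of $\alpha([0,0.1])$. However, its distance to each of these sets is at least
$$0.05\sin\frac\pi3-0.00125-0.005-4s>0.017.$$
This contradiction proves Step 2.

**Step 3: an innermost loop.** Choose $i$ so that $\Omega_i$ contains the fewest obstacle centers. By Step 2 it contains a center $c_j$, and $j\ne i$ because $c_i\in J_i$.

Apart from its endpoints, the link of obstacle $j$ misses $J_i$. It therefore lies in $\overline{\Omega_i}$. The arc of $G$ joining its endpoints also lies in $\overline{\Omega_i}$, since an excursion outside would form a cycle in $G$ with part of the arc $J_i\cap G$.

Thus $\Omega_j\subset\Omega_i$. But $c_j\in J_j$, so $\Omega_j$ contains fewer centers than $\Omega_i$. This contradicts the choice of $i$. ∎

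### B. Comparison with paths

**Lemma 5.** Consider a sphere world in $\mathbb R^n$, $n\ge2$, whose outer ball has center $g$ and radius $R\ge100s$. Suppose that the obstacle radii are at most $r\le s/100$. Suppose also that the centers are at distance at least $s$ from each other, from $g$ and from the outer sphere. Then every free point other than $g$ has a path to $(g,e)$ of curvature at most $C_0(1/R+r/s^2)$, where $C_0$ is an absolute constant.

*Proof.* Let $x$ be the start. Work in a plane through $g$ that contains $x$ and the direction $e$, and choose in it a unit vector $v\perp(x-g)$. If $x$ is at distance less than $s/2$ from a center $c$, choose the sign of $v$ so that $v\cdot(x-c)\ge0$.

Take the circle of radius $R/4$ tangent to $v$ at $x$, with its center on the ray from $x$ through $g$. Take also the circle of the same radius and sense of rotation that is tangent to $e$ at $g$. Arcs of these circles and a common outer tangent form a curve $\gamma$ from $(x,v)$ to $(g,e)$. It has curvature at most $4/R$. It lies in the convex hull of the circles, and hence in $\mathcal D$.

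The open balls of radius $s/2$ about the centers are disjoint. During each passage of $\gamma$ through one of them, the squared distance to its center $c$ is strictly convex, by (1). On a passage that contains the start, the distance increases, so there is no collision. No passage contains the end.

Consider any other passage whose least distance to $c$ is at most $r$, attained at $t_0$. Let $u\perp\gamma'(t_0)$ be a unit vector such that $\gamma(t_0)-c$ is a nonnegative multiple of $u$. Add to $\gamma$ the term
$$2r\,\chi\big((t-t_0)/s\big)\,u,$$
where $\chi$ is a fixed smooth bump with values in $[0,1]$, equal to $1$ on $[-\frac18,\frac18]$ and supported in $[-\frac14,\frac14]$. The modified piece stays in the ball of radius $s/2$.

For $|t-t_0|\le8r$, its component along $u$, measured from $c$, is at least $2r-128r^2/R>r$. On the rest of the passage the original distance is at least $4r$, so the new distance is at least $2r$. The obstacle is therefore avoided.

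These modifications have disjoint supports, and they leave the curvature $O(1/R+r/s^2)$. Finally, arbitrarily small bumps remove the finitely many passages through $g$ before the end. ∎

**Theorem 3.** Let $0<r\le s/100$ and $R=s^2/r$. Consider the sphere world with goal $g=0$, outer radius $R$, and obstacles of radius $r$ centered at all points $c\in s\mathbb Z^n$ with $s\le|c|\le R-s$. For every goal heading,
$$n\ge3:\qquad\kappa_{\rm field}=\kappa_{\rm path}\le\frac{2C_0r}{s^2},$$
$$n=2:\qquad\kappa_{\rm path}\le\frac{2C_0r}{s^2},\qquad\kappa_{\rm field}\ge\frac1{600s}.$$
In particular, $\kappa_{\rm field}/\kappa_{\rm path}$ is unbounded over planar sphere worlds.

*Proof.* The upper bounds follow from Lemma 5 and Corollary 1. For $n=2$, every open disk of radius $3s$ in $\mathcal D$ contains an obstacle center, namely a nonzero corner of a lattice cell containing the center of the disk. Apply Theorem 2 with $3s$ in place of $s$. Letting $r/s\to0$ gives the last claim. ∎

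**Remark 3.** The planar lower bound does not improve as the obstacles shrink, and it assumes nothing about the singular set. It therefore applies to every choice of elementary flows and blending functions that yields a plan in the sense of Definition 3. The proof uses starts arbitrarily close to the obstacles, so it does not cover plans that give up a neighborhood of them.

## VI. Conclusions

In dimension three and higher, almost global vector fields have the same curvature threshold as individual paths, in every bounded open free space. They can also approximate any measurable planner outside a set of small volume. In the plane, vector fields can require arbitrarily many times the curvature of paths, already among well-separated circular obstacles. Two questions remain open here: how much curvature a prescribed robustness margin costs in space, and how to determine $\kappa_{\rm field}$ for a given planar environment.

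## References

[1] E. Rimon and D. E. Koditschek, "Exact robot navigation using artificial potential functions," *IEEE Trans. Robot. Autom.*, vol. 8, 1992.

[2] S. R. Lindemann and S. M. LaValle, "Simple and efficient algorithms for computing smooth, collision-free feedback laws over given cell decompositions," *Int. J. Robot. Res.*, vol. 28, 2009.

[3] D. Panagou, "Motion planning and collision avoidance using non-gradient vector fields," arXiv:1404.5828, 2014.

[4] Y. Qiao, X. He, A. Zhuo, Z. Sun, W. Bao and Z. Li, "Curvature-constrained vector field for motion planning of nonholonomic robots," arXiv:2504.02852, 2025.

[5] Z. Xiao, S. Luo, Y. Lu, H. García de Marina, Z. Xu, C. Gong, Y. Wang and W. Yao, "Finite-time curvature-constrained vector field for saturation-free motion planning of nonholonomic robots," arXiv:2607.17542, 2026.

[6] A. Amiri and S. M. LaValle, "Smooth feedback motion planning with reduced curvature," arXiv:2604.01614, 2026.

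[7] Y. Qiao, X. He, A. Zhuo, Z. Sun, W. Bao and Z. Li, "DIVAL: Diffeomorphic vector-field alignment for nonholonomic motion planning," arXiv:2611.14918, 2026.

[8] L. E. Dubins, "On curves of minimal length with a constraint on average curvature, and with prescribed initial and terminal positions and tangents," *Amer. J. Math.*, vol. 79, 1957.

[9] F. Ancona and A. Bressan, "Patchy vector fields and asymptotic stabilization," *ESAIM Control Optim. Calc. Var.*, vol. 4, 1999.

[10] R. R. Burridge, A. A. Rizzi and D. E. Koditschek, "Sequential composition of dynamically dexterous robot behaviors," *Int. J. Robot. Res.*, vol. 18, 1999.

[11] G. Alberti, "A Lusin type theorem for gradients," *J. Funct. Anal.*, vol. 100, 1991.

[12] A. I. Shnirelman, "Generalized fluid flows, their approximation and applications," *Geom. Funct. Anal.*, vol. 4, 1994.

[13] G. Pestov and V. Ionin, "On the largest possible circle imbedded in a given closed curve," *Dokl. Akad. Nauk SSSR*, vol. 127, 1959.

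[14] A. Petrunin and S. Zamora Barrera, "Moon in a puddle and the four-vertex theorem," *Amer. Math. Monthly*, vol. 129, 2022.

[15] M. W. Hirsch, *Differential Topology*. Springer, 1976.
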